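# CLOSURE UNDER MAXIMA AND THE ROBUSTNESS OF BAYES RULES

Claude

*Autonomous unpublished manuscript*

A prior is called robust at a density $f$ if, for every $\varepsilon$, the posterior concentrates on the $\varepsilon$-contamination class of $f$ whenever the observations are drawn independently from a density in that class. Under compactness and prior support conditions, this is shown to hold if and only if the model is closed under normalized pointwise maxima with multiples of $f$. The necessity also uses a finiteness condition on Kullback–Leibler divergences. The smallest such model which is robust at $k$ densities has at most $k-1$ parameters.

For $k$ positive densities and any fixed $\varepsilon$, one prior is found whose Bayes rules attain the exponential rate of the $\Gamma$-minimax risk in every finite-action problem having a correct action for each density. For a family of metric dimension $d$ and $\varepsilon\le 1/4$, a fractional posterior with an explicit prior is shown to have total variation error of order $\varepsilon+\sqrt{d/n}$.

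Key Words: $\varepsilon$-contamination, $\Gamma$-minimax rule, least favorable distribution, misspecified model.

## 1. INTRODUCTION

A Bayes rule is computed from a model, and the model is seldom exactly right. Suppose the observations come from $(1-\varepsilon)F+\varepsilon H$, where $F$ is a nominal distribution and $H$ is unknown. Berger (1978) showed that, in a multiple decision problem, the Bayes rule can remain $\Gamma$-minimax for small $\varepsilon$. In his formulation the data vector is contaminated as a whole.

When each of $n$ observations is contaminated separately, matters are worse. The posterior settles on the member of the model which is closest to the truth in Kullback–Leibler divergence (Berk (1966), Kleijn and van der Vaart (2006)). This member can be far from $F$ however small $\varepsilon$ is (Baraud and Birgé (2020)). For two hypotheses, Huber (1965) repaired the Bayes rule by using a least favorable pair of densities. Huber and Strassen (1973) extended this to capacities, and Buja (1985) to certain classification problems.

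Two remedies have been studied for general models. One is to enlarge the model with mixtures or heavy tails (Box and Tiao (1968), O'Hagan (1979), Hamura, Irie and Sugasawa (2023)). Its guarantees mostly concern outliers which tend to infinity. The other is to give up the likelihood and build a substitute for the posterior from robust tests (Baraud and Birgé (2020), Baraud (2021)). Neither says which models make the ordinary posterior robust against an arbitrary contaminating density.

Berger's construction suggests an answer. His least favorable densities are assembled from the nominal densities, piece by piece, over regions determined by a Bayes rule. The simplest densities of this kind are the maxima $\max_j c_jf_j$. The main result, Theorem 3.1, is that these are what a robust model needs. Under the regularity conditions stated there, the posterior stays in every contamination class of $f$ which contains the truth if and only if the model is closed under maxima with multiples of $f$. Ordinary mixtures do not have this property and can turn a contamination of $\varepsilon$ into one of nearly $\sqrt\varepsilon$.

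Maxima of densities were used as computational substitutes for mixtures by Olson and Agarwal (2013). On the logarithmic scale they form the tropical convex hulls of Develin and Sturmfels (2004). The characterization appears to be new.

Section 2 contains notation and three lemmas, and Section 3 proves the characterization. Section 4 applies the same ideas to $\Gamma$-minimaxity with $n$ separately contaminated observations. Section 5 gives finite sample bounds, which are for a fractional posterior. Section 6 compares the case of two hypotheses with Huber's solution.

## 2. NOTATION AND LEAST FAVORABLE DENSITIES

The sample space is Euclidean, and densities are taken with respect to a $\sigma$-finite measure $\mu$. A distribution and its density are used interchangeably. Let $\|G-G'\|=\sup_A|G(A)-G'(A)|$ and $K(g,m)=\int g\log(g/m)$. Pinsker's inequality states that $K(g,m)\ge2\|g-m\|^2$. A ratio $g/m$ is taken to be zero where $g=0$.

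Let $f$ be a nominal density with distribution $F$. For $0<\varepsilon<1$, its contamination class is $\mathcal F_\varepsilon=\{G:G\ge(1-\varepsilon)F\}$. For $t>0$ let

$$\Delta_t(G)=\sup_A\{tF(A)-G(A)\},\qquad\text{so that}\qquad \Delta_t(g)=\int(tf-g)_+ .\tag{2.1}$$

Then $|\Delta_t(G)-\Delta_t(G')|\le\|G-G'\|$ and $\Delta_1(G)=\|G-F\|$. Also $\Delta_{1-\varepsilon}$ vanishes exactly on $\mathcal F_\varepsilon$. Lemma 2.1 will show that $\Delta_{1-\varepsilon}(g)$ is the distance from $g$ to $\mathcal F_\varepsilon$.

A model $\mathcal M$ is a set of densities, with versions chosen jointly measurable in $(g,x)$. The observations $X_1,X_2,\dots$ are independent with distribution $G$, which need not be in $\mathcal M$. The likelihood is $\ell_n(g)=\prod_{i\le n}g(X_i)$. The posterior for a prior $\Pi$ is $\Pi_n(dg)\propto\ell_n(g)\Pi(dg)$.

**Definition 2.1.** $\mathcal M$ is *regular* if it is closed in $L^1(\mu)$, contains a strictly positive density, and has the following property. For each $\eta>0$ there is a finite $\mathcal M_\eta\subset\mathcal M$ such that every $g\in\mathcal M$ satisfies $g\le e^\eta m$ a.e. for some $m\in\mathcal M_\eta$. A prior $\Pi$ on $\mathcal M$ is *full* if
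$$\Pi\{g:g\ge e^{-\eta}m\text{ a.e.}\}>0\quad\text{for all }m\in\mathcal M\text{ and }\eta>0 .$$

Since $g\le e^\eta m$ implies $\|g-m\|\le\eta$, a regular model is compact in $L^1$. It always carries a full prior, for example one giving positive mass to each member of $\bigcup_l\mathcal M_{1/l}$. Any set of positive densities which is compact for the distance $\sup|\log(g/g')|$ is regular. A Student $t$ location and scale family with compact parameter set is an example.

**Definition 2.2.** $\Pi$ is *robust at $f$* if, for every $\varepsilon\in(0,1)$, every $G\in\mathcal F_\varepsilon$ having a density, and every $\omega>0$,
$$\Pi_n\{g:\Delta_{1-\varepsilon}(g)\ge\omega\}\to0\quad\text{a.s.}$$

Thus a robust posterior does not, in the limit, report more contamination than is present. It does this without being told $\varepsilon$.

The first lemma is Huber's (1965) construction for testing $\mathcal F_\varepsilon$ against a single density $g$.

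**Lemma 2.1.** Let $t=1-\varepsilon$ and let $g$ be a density. There is a $c\in[\varepsilon/(\varepsilon+\Delta_t(g)),1]$ such that
$$Rg=\max(cg,tf)$$
is a density. It satisfies $\|Rg-g\|=\Delta_t(g)$. For every $G\in\mathcal F_\varepsilon$ and every nondecreasing $\psi$ with values in $[-\infty,\infty)$,

$$\int\psi(g/Rg)\,dG\le\int\psi(g/Rg)\,Rg\,d\mu .\tag{2.2}$$

**Proof.** The function $c\mapsto\int\max(cg,tf)$ is continuous and convex. It equals $t$ at $0$ and $1+\Delta_t(g)$ at $1$. So it takes the value one at some $c\le1$, and convexity gives $1\le t+c(\varepsilon+\Delta_t(g))$. The distance follows from $(Rg-g)_+=(tf-g)_+$.

Both $G$ and $Rg$ consist of $tF$ plus a measure of mass $\varepsilon$. The ratio $g/Rg$ never exceeds $1/c$, and the extra mass of $Rg$ lies where the ratio equals $1/c$. This gives (2.2). ∎

A bounded form of this operation will also be needed. For $t,\kappa>0$ define the *censored density*

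$$T_{t,\kappa}g=\min\{\max(g,tf),\,e^\kappa g\}/Z_g=ge^{\kappa\varphi_g}/Z_g .\tag{2.3}$$

Here $Z_g$ is the normalizing constant and $\varphi_g=\min\{1,\kappa^{-1}\log_+(tf/g)\}$, with $\varphi_g=1$ where $g=0$. Such two-sided censoring is least favorable for total variation neighborhoods (Huber (1965); see also Saha and Ramdas (2026)).

**Lemma 2.2.** For every density $g$,

$$\log Z_g\le\kappa\int\varphi_g\,g+\kappa^2/8,\qquad \int\varphi_g\,(tf-g)\ge\Delta_t(g)-t\kappa/4 .\tag{2.4}$$

Consequently, for every distribution $G$,

$$\int\log(g/T_{t,\kappa}g)\,dG\le-\kappa\{\Delta_t(g)-\Delta_t(G)-(2t+1)\kappa/8\}.\tag{2.5}$$

**Proof.** The first inequality in (2.4) is Hoeffding's lemma, since $0\le\varphi_g\le1$. The functions $(tf-g)_+$ and $\varphi_g(tf-g)$ differ only where $0<\varphi_g<1$. There their difference is
$$(1-\varphi_g)\,tf\,(1-e^{-\kappa\varphi_g})\le t\kappa f/4 .$$
Finally $\int\varphi_g\,dG\ge t\int\varphi_gf-\Delta_t(G)$, which with (2.4) gives (2.5). ∎

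The last lemma is a form of the usual likelihood argument for consistency (compare Berk (1966)).

**Lemma 2.3.** Let $\Pi$ be a full prior on a regular model, let $G$ have a density, and let $B\subset\mathcal M$ be a Borel set. Suppose there is a $b>0$ such that each $m\in\mathcal M$ within distance $b$ of $B$ has an $m'\in\mathcal M$ with $\int\log(m/m')\,dG\le-b$. Then $\Pi_n(B)\to0$ a.s.

**Proof.** Take $\eta=b/4$. Almost surely,
$$\int_B\ell_n\,d\Pi\le e^{n\eta}\sum\ell_n(m),$$
where the sum is over the members of $\mathcal M_\eta$ within distance $\eta$ of $B$. For each of these finitely many $m$, the strong law gives $\ell_n(m)\le e^{-3n\eta}\ell_n(m')$ for all large $n$. Since $\Pi$ is full, $\int\ell_n\,d\Pi$ is positive and is at least a constant times $e^{-n\eta}\ell_n(m')$. So $\Pi_n(B)=O(e^{-n\eta})$ a.s. ∎

## 3. ROBUSTNESS OF BAYES RULES

A model $\mathcal M$ will be called *max-closed at $f$* if

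$$\frac{\max(g,sf)}{\int\max(g,sf)}\in\mathcal M\qquad\text{for all }g\in\mathcal M\text{ and }s>0 .\tag{3.1}$$

**Theorem 3.1.** Let $\mathcal M$ be a regular model and $f$ a density.

(i) If $\mathcal M$ is max-closed at $f$, then every full prior is robust at $f$.

(ii) Suppose the $m\in\mathcal M$ with $K(f,m)<\infty$ are dense in $\mathcal M$. If some full prior is robust at $f$, then $\mathcal M$ is max-closed at $f$.

**Remark 3.1.** No convexity, smoothness or finite dimensionality of $\mathcal M$ is assumed. The extra hypothesis in (ii) holds for every max-closed model, as is seen by letting $s\to0$ in (3.1). It cannot be dropped. If $f$ is positive and $m$ vanishes on a set of positive measure, then a full prior on $\{f,m\}$ is robust at $f$, but this model is not max-closed.

**Remark 3.2.** The proof of (ii) converts robustness into a statement about nearest points in a Hilbert space. It then shows that the distance to the model cannot increase along the path (3.1). The second step is modeled on criteria for the invariance of a closed set under a gradient flow (Brezis (1973)).

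Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mu)$. Put $v=\sqrt f$ and
$$\mathcal C=\{\lambda\sqrt g:\lambda\ge0,\ g\in\mathcal M\}.$$
Since $\mathcal M$ is compact, $\mathcal C$ is closed and its closed bounded subsets are compact. For a nonnegative $u\in L^2(\mu)$, $\eta\ge0$ and $\lambda>0$, define

$$J_\eta(\lambda\sqrt g)=|\lambda\sqrt g-u|^2+\eta\{K(f,g)-2\log\lambda\},\tag{3.2}$$

the second term being omitted if $\eta=0$.

**Lemma 3.1.** Suppose $p=\lambda\sqrt m$ minimizes $J_\eta$ over $\mathcal C\setminus\{0\}$ and $J_\eta(p)<\infty$. Then
$$q=(pu+\eta f)/\lambda^2$$
is a density. If the observations have density $(1-\theta)m+\theta q$ with $0<\theta<1$, then for any full prior the posterior probability of every neighborhood of $m$ tends to one a.s.

**Proof.** Differentiating (3.2) in $\lambda$ gives $\lambda^2=\langle p,u\rangle+\eta$. So $q$ is a density. It vanishes a.e. where $m$ does.

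Let $g\in\mathcal M$ and $p'=\lambda\sqrt g$. Since $|p'|=|p|$, the inequality $J_\eta(p')\ge J_\eta(p)$ reads
$$\langle p'-p,u\rangle+\eta\int f\log(p'/p)\le0 .$$
Where $p>0$ we have $p\log(p'/p)\le p'-p$, and where $p=0$ we have $p'-p\ge0$. Hence $\int q\log(g/m)\le0$. It follows that
$$\int\{(1-\theta)m+\theta q\}\log(g/m)\le-2(1-\theta)\|g-m\|^2 .$$
Now apply Lemma 2.3 to the complement of a neighborhood of $m$, with $m$ as the competing density. ∎

**Proof of Theorem 3.1.** (i) Let $t=1-\varepsilon$ and $B=\{g\in\mathcal M:\Delta_t(g)\ge\omega\}$. If $m\in\mathcal M$ is within $\omega/2$ of $B$, then $\Delta_t(m)\ge\omega/2$. By (3.1), $Rm\in\mathcal M$. Lemma 2.1 with $\psi=\log$ gives
$$\int\log(m/Rm)\,dG\le-K(Rm,m)\le-\omega^2/2 .$$
The conclusion follows from Lemma 2.3.

(ii) The following statement will be proved first.

$$\text{If }s>0\text{ and }u\ge sv,\text{ then some point }p\in\mathcal C\text{ nearest to }u\text{ satisfies }p\ge sv .\tag{3.3}$$

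Fix $0<\eta\le1$. The function $J_\eta$ is lower semicontinuous on $(0,\infty)\times\mathcal M$ and is finite somewhere. It tends to infinity, uniformly in $g$, as $\lambda\to0$ or $\lambda\to\infty$. So it has a minimizer $p_\eta=\lambda\sqrt m$. Let $q$ be as in Lemma 3.1.

For a nonnegative integrable $h$, let $a(h)$ be the largest number such that $h\ge a(h)f$ a.e. Suppose the observations have density $G=(m+q)/2$. The posterior concentrates at $m$. Also $G\in\mathcal F_{1-t}$ whenever $0<t<a(G)$, so robustness gives $\Delta_t(m)=0$ for all these $t$. Therefore
$$a(m)\ge a(G)\ge\{a(m)+a(q)\}/2,$$
that is, $a(m)\ge a(q)$.

Let $\sigma$ be the largest number such that $p_\eta\ge\sigma v$ a.e. Multiplying the last inequality by $\lambda^2$ gives
$$\sigma^2=a(p_\eta^2)\ge a(p_\eta u+\eta f)\ge\sigma s+\eta .$$
Because $\eta>0$, this forces $\sigma>0$, and then $\sigma>s$. So $p_\eta\ge sv$.

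From $\lambda^2=\langle p_\eta,u\rangle+\eta$ it follows that $\lambda\le|u|+1$. Hence
$$|p_\eta-u|^2-2\eta\log(|u|+1)\le J_\eta(p_\eta)\le J_\eta(p')$$
for every nonzero $p'=\lambda'\sqrt g\in\mathcal C$. If $K(f,g)<\infty$, the right side tends to $|p'-u|^2$ as $\eta\to0$. Such $p'$ are dense in $\mathcal C$. The bounded family $p_\eta$ has a limit point $p\in\mathcal C$ as $\eta\to0$. This $p$ is nearest to $u$ and satisfies $p\ge sv$, which proves (3.3).

Now fix $g\in\mathcal M$. Let $u_s=\max(\sqrt g,sv)$, and let $y(s)$ be the squared distance from $u_s$ to $\mathcal C$. Given $s,h>0$, choose $p$ nearest to $u_s$ as in (3.3). Then
$$y(s+h)-y(s)\le|u_{s+h}-p|^2-|u_s-p|^2=\langle u_{s+h}-u_s,\ u_{s+h}+u_s-2p\rangle .$$
The first factor lies between $0$ and $hv$. Where it is positive, $u_s\le u_{s+h}=(s+h)v$, and since $p\ge sv$ the second factor is at most $2hv$. Thus
$$y(s+h)-y(s)\le2h^2 .$$
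Summing over finer and finer partitions shows that $y$ is nonincreasing on $(0,\infty)$. But $y(s)\le|u_s-\sqrt g|^2\le s^2$. So $y$ is identically zero and every $u_s$ is in $\mathcal C$. This is (3.1). ∎

**Corollary 3.1.** Let $f_1,\dots,f_k$ be densities with a strictly positive sum, and let

$$\mathcal T=\Big\{\max_jc_jf_j:\ c_j\ge0,\ \int\max_jc_jf_j=1\Big\}.\tag{3.4}$$

Then $\mathcal T$ is regular. Every prior whose support is the whole $(k-1)$-dimensional set of coefficients in (3.4) is robust at each $f_j$. Any regular model which satisfies the hypotheses of Theorem 3.1(ii) at each $f_j$ contains $\mathcal T$.

**Proof.** The set of coefficients is compact, so $\mathcal T$ is closed. Raising each $c_j$ by at most $\eta/k$ gives a larger function with integral at most $e^\eta$. Rounding the coefficients up to multiples of $\eta/k$ and normalizing therefore gives a finite set $\mathcal T_\eta$ as in Definition 2.1. The same observation shows that each set $\{g\ge e^{-\eta}m\}$ contains a nonempty open set of coefficients, so the prior is full. Clearly $\mathcal T$ is max-closed at each $f_j$, and Theorem 3.1(i) applies.

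Conversely, a closed model satisfying (3.1) at $f_j$ contains $f_j$, as is seen by letting $s\to\infty$. Repeated use of (3.1) then gives all of $\mathcal T$. ∎

**Remark 3.3.** For $\mathcal T$, the inequalities between densities used in Lemma 2.3 and in Theorem 3.1(i) hold at every point. So the conclusion also holds when $H$ has no density.

**Example 3.1.** Let $\phi$ be the standard normal density. Suppose a regular model satisfies the hypotheses of Theorem 3.1(ii) at $\phi(x-\theta)$ for every $\theta$ in a nondegenerate interval $I$. By Corollary 3.1, it contains every density
$$\phi(x)e^{u(x)},\qquad u\text{ convex and piecewise linear with slopes in }I .$$
Varying the knots gives cubes of every dimension inside the model. So no finite-dimensional model meeting these regularity conditions is robust throughout the normal location family, whatever its tails. Densities with convex $u$ have been studied for a different purpose by Dümbgen, Mösching and Strähl (2021).

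There is a companion result for other neighborhoods. Call $\Pi$ *strongly robust at $f$* if
$$\Pi_n\{g:\Delta_t(g)\ge\Delta_t(G)+\omega\}\to0\quad\text{a.s.}$$
for every $G$ having a density and all $t,\omega>0$. The case $t=1$ says that the posterior is eventually no farther from $F$ in total variation than the truth is.

**Theorem 3.2.** A full prior on a regular model $\mathcal M$ is strongly robust at $f$ if and only if $T_{t,\kappa}g\in\mathcal M$ for all $g\in\mathcal M$ and all $t,\kappa>0$.

**Proof.** Sufficiency follows from Lemma 2.3 and (2.5) with $\kappa=2\omega/(2t+1)$.

For necessity, fix $g\in\mathcal M$ and $t>0$. For $x\ge0$ let
$$u_x=\min\{\max(\sqrt g,\sqrt{tf}),\,e^x\sqrt g\},$$
and let $y(x)$ be the squared distance from $u_x$ to $\mathcal C$. Write $u=u_x$ and let $p=\lambda\sqrt m$ be nearest to $u$. Here $\lambda>0$ because $\langle u,\sqrt g\rangle>0$.

Lemma 3.1 with $\eta=0$, together with strong robustness at the level $t/\lambda^2$, gives
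$$\int(tf-p^2)_+\le\int\{tf-p^2-\theta p(u-p)\}_+,\qquad0<\theta<1 .$$
Dividing the difference by $\theta$ and letting $\theta\to0$ yields $\int\xi\,p(u-p)\le0$, where $\xi$ is the indicator of $\{p^2<tf\}\cup\{p^2=tf,\ u<p\}$.

The right derivative of $u_x$ in $L^2$ is $\zeta u$, where $\zeta$ is the indicator of $\{u^2<tf\}$. At every point $(\zeta-\xi)(u-p)\le0$. So the upper right derivative of $y$ is at most
$$2\int\zeta u(u-p)=2\int\zeta(u-p)^2+2\int\zeta p(u-p)\le2y(x)+2\int\xi p(u-p)\le2y(x).$$
Since $y$ is continuous and $y(0)=0$, it vanishes identically. Take $x=\kappa/2$. ∎

## 4. $\Gamma$-MINIMAXITY IN MULTIPLE DECISION PROBLEMS

Let $f_1,\dots,f_k$ be densities which are positive and finite everywhere. Fix $\varepsilon\in(0,1)$ and positive probabilities $\pi_1,\dots,\pi_k$. Let $\mathcal F_{i\varepsilon}$ be the contamination class of $f_i$, with arbitrary $H$ allowed.

As in Berger (1978), $\Gamma_\varepsilon$ is the class of priors on pairs $(i,G)$, $G\in\mathcal F_{i\varepsilon}$, which give probability $\pi_i$ to the index $i$. Given $(i,G)$, the $n$ observations are independent with distribution $G$. The action space is finite, and the loss satisfies $L(i,a)\ge0$ and $\min_aL(i,a)=0$. The Bayes risk of a rule $\delta$ is $B_n(\gamma,\delta)$.

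A set $S$ of indices is *conflicting* if no action has zero loss for all $i\in S$. It is assumed that such a set exists, since otherwise the problem is trivial. Define

$$\rho_S=\sup\ \min_\alpha\int\prod_{j\in S}g_j^{\alpha_j},\qquad\rho=\max\{\rho_S:S\text{ conflicting}\}.\tag{4.1}$$

The supremum is over densities $g_j\in\mathcal F_{j\varepsilon}$, and the minimum is over probability vectors $\alpha$ on $S$.

**Theorem 4.1.** There is a prior $\gamma^*\in\Gamma_\varepsilon$, not depending on $n$, the action space or the loss, whose Bayes rules $\delta_n^*$ satisfy
$$\lim_n\Big\{\sup_{\Gamma_\varepsilon}B_n(\gamma,\delta_n^*)\Big\}^{1/n}=\lim_n\Big\{\inf_\delta\sup_{\Gamma_\varepsilon}B_n(\gamma,\delta)\Big\}^{1/n}=\rho$$
in every such problem.

**Remark 4.1.** No bound on $\varepsilon$ is required, although the statement is informative only when $\rho<1$. What is attained is the exponential rate of the $\Gamma$-minimax risk. Exact $\Gamma$-minimaxity is not claimed.

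**Remark 4.2.** Two published results are used. First, for positive densities $g_j$, $j\in S$,

$$\lim_n\Big\{\int\min_{j\in S}\prod_{l\le n}g_j(x_l)\,d\mu^n\Big\}^{1/n}=\min_\alpha\int\prod_{j\in S}g_j^{\alpha_j}\tag{4.2}$$

(Mishra, Nussbaum and Wilde (2024); see also Torgersen (1981)). Second, the integral in (4.1) is continuous and convex in $\alpha$ on a compact simplex, and is concave in $(g_j)$. By the minimax theorem of Fan (1953), the supremum and the minimum in (4.1) may be interchanged.

**Proof.** For a conflicting $S$ and densities $g_j\in\mathcal F_{j\varepsilon}$, consider the prior with mass $\pi_j$ at $(j,g_j)$. Every rule has Bayes risk at least a positive constant times the integral on the left of (4.2). So both lower limits are at least $\rho$. It remains to construct $\gamma^*$ and to bound the risk of $\delta_n^*$.

*Construction of the prior.* For a probability vector $z$, write $f^z=\prod_jf_j^{z_j}$. Let $\mathcal K$ consist of all finite maxima of functions $cf^z$ with $c>0$. This set is closed under maxima, positive multiples and weighted geometric means. Let $\mathcal N_i$ be the set of densities in $\mathcal K$ which are everywhere at least $(1-\varepsilon)f_i$. The operation $R_i$ of Lemma 2.1, taken with $f=f_i$, maps densities in $\mathcal K$ into $\mathcal N_i$.

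For each $\eta>0$ there is a finite $\mathcal N_{i,\eta}\subset\mathcal N_i$ such that each $g\in\mathcal N_i$ is everywhere at most $e^\eta$ times one of its members. To see this, triangulate the simplex with mesh $h$. The function $f^z$ is at most the maximum of $f^{z'}$ over the vertices $z'$ of a cell containing $z$. The coefficients of a density in $\mathcal K$ are at most $c_0=1/\min_z\int f^z$.

Replace each term $cf^z$ of $g$ by the terms $c'f^{z'}$ for these vertices, where $c'$ is $c$ rounded up to a multiple of $h$. The result $\bar g$ belongs to a finite subset of $\mathcal K$, and
$$g\le\bar g\le g+c_0\sup_{|z-z'|\le h}|f^z-f^{z'}|+h\max_jf_j .$$
By dominated convergence, $\int\bar g\le1+\eta'$, where $\eta'$ does not depend on $g$ and tends to zero with $h$. The density $\bar g/\int\bar g$ is within $\eta'$ of $\mathcal F_{i\varepsilon}$. So Lemma 2.1 gives
$$R_i\Big(\bar g\Big/\int\bar g\Big)\ge\frac{\varepsilon}{(\varepsilon+\eta')(1+\eta')}\,g .$$
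For small $h$, the densities on the left form the required set.

Given $i$, let $\gamma^*$ be carried by $\bigcup_l\mathcal N_{i,1/l}$, with positive mass at every member. Let $M_i$ be the marginal likelihood given $i$. Fix $\eta=1/l$. Then, with a constant $b_0>0$ not depending on $n$,

$$M_j\le e^{n\eta}\max_{m\in\mathcal N_{j,\eta}}\ell_n(m),\qquad M_i\ge b_0e^{-n\eta}\ell_n(g)\quad\text{for all }g\in\mathcal N_i .\tag{4.3}$$

*The risk.* Suppose the parameter is $(i,G)$ and the Bayes action has positive loss. Let $L_-$ and $L_+$ be the smallest and largest positive values of the loss, and put
$$S=\{j:\pi_jM_j\ge\pi_iM_iL_-/(2kL_+)\}.$$
This set contains $i$. It is conflicting, because an action with zero loss on $S$ would have smaller posterior loss than the Bayes action.

It therefore suffices to bound the probability that a given conflicting set $S\ni i$ arises in this way. By Remark 4.2 there is an $\alpha$ such that $\int\prod_{j\in S}g_j^{\alpha_j}\le\rho_S$ for all densities $g_j\in\mathcal F_{j\varepsilon}$. If $\alpha_i=1$, then $\rho_S=1$ and there is nothing to prove.

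Otherwise, for each of the finitely many choices of $m_j\in\mathcal N_{j,\eta}$, $j\in S\setminus\{i\}$, define
$$q=\prod_{j\in S\setminus\{i\}}m_j^{\alpha_j/(1-\alpha_i)}\in\mathcal K,\qquad g=R_i\Big(q\Big/\int q\Big)\in\mathcal N_i .$$
If $S$ arises, then by (4.3) one of these choices satisfies
$$\prod_{l\le n}(q/g)^{1-\alpha_i}(X_l)\ge b_1e^{-2n\eta},$$
where $b_1>0$ does not depend on $n$. By (2.2),
$$\int(q/g)^{1-\alpha_i}\,dG\le\int g^{\alpha_i}q^{1-\alpha_i}\le\rho_S .$$
Markov's inequality now bounds the risk by a constant times $e^{2n\eta}\rho^n$, uniformly in $(i,G)$. Since $\eta$ is arbitrarily small, the theorem follows. ∎

**Remark 4.3.** For classification with 0–1 loss, an error implies $\pi_jM_j\ge\pi_iM_i$ for some $j\ne i$. One may then take $S=\{i,j\}$, and no geometric means are needed. In that problem $\gamma^*$ can be placed on the family (3.4).

## 5. BOUNDS FOR FINITE SAMPLES

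A model closed under maxima can be much larger than the nominal family. It is shown next that the rate of convergence can still be governed by the nominal family alone, provided the closure is made quantitative and the likelihood is raised to a fixed power.

Let $\Pi$ be a prior on a countable set of everywhere positive densities, with $\sup_gg(x)<\infty$ for each $x$. For $0<\beta\le1$, let $\hat g$ be drawn from the fractional posterior, which is proportional to $\Pi(g)\ell_n(g)^\beta$. Existing bounds for this posterior under misspecification involve Kullback–Leibler or Rényi divergences (Bhattacharya, Pati and Yang (2019)), and contamination can make these infinite.

Put $Ug=\max(g,f)/(1+\|g-f\|)$, which is a density. Given $t$ and $\kappa$, the prior is said to be *closed at cost $D$*, where $D(g)\ge0$, if

$$\sum_g\Pi(g)e^{-D(g)}\Psi(Vg)\le\sum_g\Pi(g)\Psi(g)\tag{5.1}$$

for all $\Psi\ge0$ and for both $V=U$ and $V=T_{t,\kappa}$.

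**Theorem 5.1.** Let $0<t\le1$ and $\kappa>0$, and suppose (5.1) holds. For every distribution $G$ with $\|G-F\|\le1/2$,

$$E\Delta_t(\hat g)\le\Delta_t(G)+10\beta\,E\|\hat g-f\|+\frac{3\kappa}8+\Big(2+\frac1{\beta\kappa}\Big)\frac{ED(\hat g)}n+\frac1{4\sqrt n}.\tag{5.2}$$

**Remark 5.1.** The size of the support of $\Pi$ does not appear. The proof combines an exponential inequality of the type used by Zhang (2006) with a stability argument in the manner of Bousquet and Elisseeff (2002). Censoring forces $\hat g$ to agree with the sample on the test function $\varphi_{\hat g}$. Closure under $U$ prevents this test function from being overfitted.

**Proof.** Assume $ED(\hat g)<\infty$. Take $\Psi=\ell_n^\beta$ and $V=T_{t,\kappa}$ in (5.1). It follows that the posterior mean of $e^{-D(g)}\{\ell_n(T_{t,\kappa}g)/\ell_n(g)\}^\beta$ is at most one. Jensen's inequality, (2.3) and (2.4) give

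$$E\,\frac1n\sum_i\varphi_{\hat g}(X_i)\le E\int\varphi_{\hat g}\,\hat g+\frac\kappa8+\frac{ED(\hat g)}{\beta\kappa n}.\tag{5.3}$$

Let $\varepsilon_0=\|G-F\|$ and $P=(G\wedge F)/(1-\varepsilon_0)$, so that $P\le2F$. The sample can be generated by labeling each observation *good* with probability $1-\varepsilon_0$, independently, and drawing the good ones from $P$. Let $N$ be the number of good observations. Let $E'$ denote expectation given the labels and the values of the other observations. Put
$$r_g=g/f,\qquad \nu=E'\int|r_{\hat g}^\beta-1|\,dP .$$

*A bound for $\nu$.* Let $W(g)$ be the product of $g(X_i)^\beta$ over the observations which are not good. Apply (5.1) with $V=U$ and $\Psi=\ell_n^\beta$. Use $\max(g,f)\ge f$ at the good observations and $\max(g,f)\ge g$ at the others. This shows that the posterior probability of $g$ is at most
$$\frac{\Pi(g)W(g)\prod_{\rm good}r_g(X_i)^\beta}{\sum_m\Pi(m)W(m)e^{-D(m)}(1+\|m-f\|)^{-\beta n}} .$$
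The denominator does not involve the good observations. Hence $E'e^{\Lambda(\hat g)}\le1$, where
$$\Lambda(g)=-N\log\int r_g^\beta\,dP-\beta n\log(1+\|g-f\|)-D(g).$$
By Jensen's inequality and $\log x\le x-1$,
$$\frac Nn\,E'\Big(1-\int r_{\hat g}^\beta\,dP\Big)\le\beta E'\|\hat g-f\|+\frac{E'D(\hat g)}n .$$
Also
$$\int(r_g^\beta-1)_+\,dP\le\beta\int(r_g-1)_+\,dP\le2\beta\|g-f\| .$$
Since $|x-1|=(1-x)+2(x-1)_+$, these two inequalities give

$$\frac Nn\,\nu\le5\beta E'\|\hat g-f\|+\frac{E'D(\hat g)}n .\tag{5.4}$$

*Stability.* If a probability measure $w$ is reweighted by a positive integrable function $h$, it moves in total variation by at most $\int|h-1|\,dw$. Indeed, with $\bar h=\int h\,dw$,
$$\int|h/\bar h-1|\,dw\le|1-\bar h|+\int|h-1|\,dw\le2\int|h-1|\,dw .$$

Let $X_i$ be good and let $X'$ be a further independent draw from $P$. Write $w_x$ for the fractional posterior with $X_i$ replaced by $x$. Write $w^+$ for the one based on all $n+1$ observations. Then $w^+$ is $w_{X_i}$ reweighted by $r_g(X')^\beta$, so $E'\|w_{X_i}-w^+\|\le\nu$. By symmetry the same holds for $w_{X'}$. Therefore $E'\|w_{X_i}-w_{X'}\|\le2\nu$.

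Interchanging $X_i$ and $X'$, and using $0\le\varphi_g\le1$, gives

$$E'\varphi_{\hat g}(X_i)=E'\int\varphi_g(X')\,w_{X'}(dg)\ge E'\int\varphi_g(X')\,w_{X_i}(dg)-2\nu=E'\int\varphi_{\hat g}\,dP-2\nu .\tag{5.5}$$

*Conclusion.* Sum (5.5) over the good observations. The other observations make a nonnegative contribution to the left side of (5.3). Since $N$ is binomial, $E(1-\varepsilon_0-N/n)_+\le1/(4\sqrt n)$. So (5.4) yields
$$E\,\frac1n\sum_i\varphi_{\hat g}(X_i)\ge E\int\varphi_{\hat g}\,d(G\wedge F)-10\beta E\|\hat g-f\|-\frac{2ED(\hat g)}n-\frac1{4\sqrt n}.$$
Because $t\le1$, the measures $tF-G\wedge F$ and $tF-G$ have the same positive part. Thus, by (2.4),
$$\int\varphi_g\,d(G\wedge F)\ge t\int\varphi_gf-\Delta_t(G)\ge\int\varphi_g\,g+\Delta_t(g)-\Delta_t(G)-\frac\kappa4 .$$
Comparison with (5.3) gives (5.2). ∎

A prior satisfying (5.1) throughout a family $\mathcal P$ of densities will now be constructed. Let $d\ge1$, $0<\beta\le1/20$ and $\kappa\ge\sqrt{d/(\beta n)}$. Suppose there is a finite set $\{f_j\}$ of finite-valued densities such that

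(a) every member of $\mathcal P$ is within distance $\kappa$ of some $f_j$;

(b) for every $r\ge1$, each total variation ball of radius $r\kappa$ contains at most $(2r)^d$ of the $f_j$.

This is the sense in which $\mathcal P$ has metric dimension $d$. Condition (b) holds in particular when there are at most $2^d$ of the $f_j$.

Start from any positive, finite density $g$. At each step, stop with probability $1/2$. Otherwise choose $j$ with probability proportional to $(1+\|g-f_j\|/\kappa)^{-d-1}$. Then, taking $f=f_j$, replace $g$ by

- $Ug$, with probability $1/2$;
- $T_{t,\kappa}g$ with $t=1-l\kappa$, with probability $1/\{2(l+1)(l+2)\}$, for $l=0,1,\dots$. If $t\le0$, leave $g$ unchanged.

Let $\Pi$ be the distribution of the final density. It does not depend on the amount of contamination.

**Corollary 5.1.** There is an absolute constant $C$ such that, under the assumptions just listed, for all $f\in\mathcal P$, $0<\varepsilon\le1/4$ and $G$ with $\|G-F\|\le\varepsilon$,

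$$E\|\hat g-f\|\le\frac\varepsilon{1-10\beta}+C\kappa\log\Big(2+\frac\varepsilon\kappa\Big).\tag{5.6}$$

If $G\in\mathcal F_\varepsilon$, then also

$$E\Delta_{1-\varepsilon}(\hat g)\le20\beta\varepsilon+C\kappa\log\Big(2+\frac\varepsilon\kappa\Big).\tag{5.7}$$

**Proof.** The value of $C$ may change from line to line. It may be assumed that $\kappa\le1/4$, since the left sides are at most one. Every normalizing constant in the construction is at least one. So all the densities produced are positive and are bounded by the maximum of the starting density and the $f_j$.

Choose $f_j$ within $\kappa$ of $f$, so that $\|G-f_j\|\le\varepsilon+\kappa\le1/2$. By (b), the weights used to choose an index have sum at most
$$\sum_{i\ge0}(2^{i+2})^d\,2^{-i(d+1)}=2\cdot4^d .$$
If $Q$ is the transition kernel for one replacement, then $\Pi\ge\frac12\Pi Q$. Hence (5.1) holds, with $f_j$ as the nominal density and any $t=1-l\kappa>0$, for
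$$D(g)=4d+2d\log(1+\|g-f_j\|/\kappa)+2\log(l+2).$$
Put $x=E\|\hat g-f_j\|$, and let $\Delta_t^j$ denote (2.1) for $f_j$. Since $d/n\le\beta\kappa^2$, Theorem 5.1 and Jensen's inequality give

$$E\Delta_t^j(\hat g)\le\Delta_t^j(G)+10\beta x+C\kappa\{\log(2+x/\kappa)+\log(l+2)\}.\tag{5.8}$$

For $l=0$ this implies
$$(1-10\beta)x\le\varepsilon+C\kappa\log(2+x/\kappa).$$
So $x\le C(\varepsilon+\kappa)$. Substituting this in the logarithm proves (5.6).

For (5.7), take $l=\lceil\varepsilon/\kappa\rceil$. Then $1-\varepsilon-\kappa\le t\le1-\varepsilon$. It follows that $\Delta_t^j(G)\le\kappa$ and $\Delta_{1-\varepsilon}(g)\le\Delta_t^j(g)+2\kappa$. Now use (5.8) and the bound just obtained for $x$. ∎

**Example 5.1.** Let $\mathcal P$ consist of the normal distributions $N(\theta,I_p)$ with $|\theta|\le1$. On this family total variation and Euclidean distance are equivalent, with constants free of $p$. By comparing volumes, a maximal $\kappa$-separated subset satisfies (a) and (b) with $d$ a constant multiple of $p$. With $\beta=1/20$ and $\kappa=\sqrt{20d/n}$, (5.6) gives
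$$E\|\hat g-f\|\le C\big(\varepsilon+\sqrt{p/n}\big).$$
For $p\le n$ this is the minimax rate under contamination (Chen, Gao and Ren (2018)).

**Remark 5.2.** The coefficient of $\varepsilon$ in (5.6) tends to one as $\beta\to0$. No estimator has a coefficient below one for all families: if two densities are $2\varepsilon$ apart, their average is within $\varepsilon$ of both. Bousquet, Kane and Moran (2019) and Bousquet et al. (2021) attained the coefficient one by algorithms which do not use the likelihood. Baraud (2021) obtained total variation robustness, with larger constants, for a posterior built from tests. In Corollary 5.1 the robustness comes from the prior, and the data enter only through a power of the likelihood. Whether a bound of the same order holds for this prior with $\beta=1$ is not settled here.

## 6. HYPOTHESIS TESTING

For $k=2$ the family (3.4) is a curve joining $f_1$ to $f_2$. When $\mathcal F_{1\varepsilon}$ and $\mathcal F_{2\varepsilon}$ are disjoint, the least favorable pair of Huber (1965) is
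$$g_1=(1-\varepsilon)\max(f_1,f_2/c''),\qquad g_2=(1-\varepsilon)\max(c'f_1,f_2),$$
with constants $c'<c''$ chosen to make these densities. Both lie on the curve. By Corollary 3.1, a regular model satisfying the hypotheses of Theorem 3.1(ii) at $f_1$ and $f_2$ must contain Huber's pair for every such $\varepsilon$. Thus his densities are forced by robustness of the posterior, with no reference to a loss function or a minimax criterion.

**Example 6.1.** The line segment joining $f_1$ to $f_2$ is not a substitute for this curve. On three points let
$$f_1=(\tfrac12,\tfrac12,0),\qquad f_2=(1-\eta,0,\eta),\qquad 0<\eta<\tfrac12 .$$
Let $G$ be $(1-\varepsilon)f_1$ plus mass $\varepsilon$ at the third point. Apart from a constant, the expected log likelihood of $(1-\lambda)f_1+\lambda f_2$ is
$$\frac{1-\varepsilon}2\log\{(1+\lambda-2\eta\lambda)(1-\lambda)\}+\varepsilon\log\lambda .$$
A prior with full support on the segment gives a posterior which concentrates at the maximizing $\lambda$. This value tends to $\sqrt\varepsilon$ as $\eta\to0$, and the fitted density is a contamination of $f_1$ by no less than $\lambda$. So one percent of outliers is reported as about ten percent. With the curve (3.4) in place of the segment, the posterior concentrates on $\mathcal F_{1\varepsilon}$.
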